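# Weak Monotonicity on Products of Type Spaces and the Shape of the Tropical Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms with finitely many outcomes and quasi-linear utility. The Helly number $h(T)$ of a type space $T$ is the least $N\ge2$ for which cycles of length at most $N$ certify incentive compatibility, so $h(T)=2$ means that weak monotonicity suffices. For type spaces with connected closure, we determine when this number is preserved on adding a second, additively separable issue $S$. The answer depends only on the closed tropical convex hull of $T$. The equality $h(T\otimes S)=\max\{h(T),h(S)\}$ holds for all such $S$ if and only if this hull is cut out by bounds on price differences. It holds for all such $S$ whose hull is convex if and only if the hull of $T$ is convex. When the relevant condition fails, one-parameter issues make the Helly number of the product arbitrarily large. We also prove that weak monotonicity suffices on every type space defined by a set of strict rankings, and that deciding whether it suffices on a given union of polyhedra is coNP-hard.

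**Keywords:** Multidimensional Mechanism Design, Weak Monotonicity, Cyclical Monotonicity, Tropical Convexity, Revenue Equivalence.

*Mathematics Subject Classification.* 91B03, 14T90. *JEL Classification.* D82.

## 1. Introduction

An agent has a private valuation $t$ for $m$ outcomes, known to lie in a type space $T\subset\mathbb R^m$. An outcome function $g:T\to[m]$ is *incentive compatible* (IC) if its outcomes can be priced so that every type is content with its own. By Rochet's theorem [Roc87], this happens exactly when a weighted digraph built from $g$ has no negative cycle. The condition on cycles of length two, called *weak monotonicity*, is much easier to use, and one would like to know on which type spaces it is enough.

Convexity of $T$ is sufficient [SY05]. For finite-valued *randomized* rules, convexity of the closure is also necessary, apart from one-dimensional exceptions [ABHM10]. The deterministic problem is less well understood. Important non-convex examples are known, such as single-peaked types [MPR14] and gross substitutes [KL21], but the general criteria are only sufficient.

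Multidimensional type spaces are often assembled from smaller ones. An agent may care about the location of a facility and about how much of a good she receives, with values adding across the two issues. The designer is free to link the two decisions. If weak monotonicity suffices for each issue, does it suffice for both together? For convex factors it does, because their product is convex. In general it does not.

We show that the answer is governed by an object which Crowell and Tran [CT16] brought into mechanism design: the tropical convex hull of $T$, whose points represent IC prices. Write $H(T)$ for its closure, $h(T)$ for the cycle length needed on $T$, and $T\otimes S$ for the type space of two issues. For type spaces with connected closure, Theorems 4.1 and 4.2 give a trichotomy.

1. Suppose $H(T)$ is a *polytrope*, that is, a set defined by bounds on price differences. Then $h(T\otimes S)=\max\{h(T),h(S)\}$ for every $S$.
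2. Suppose $H(T)$ is convex but not a polytrope. Then the equality holds whenever $H(S)$ is convex, but $h(T\otimes S)$ is unbounded over one-parameter single-crossing issues $S$.
3. Suppose $H(T)$ is not convex. Then $h(T\otimes S)$ is unbounded even over line segments $S$.

So convexity has an exact role in the deterministic theory too. It is convexity of the set of prices, and the set of types may be far from convex.

Two further results concern a single factor. Theorem 5.1 shows that weak monotonicity suffices on *every* type space defined by a set of strict rankings. With the product theorems, this covers arbitrary finite products of strict single-peaked, gross substitutes and convex type spaces. Theorem 5.5 shows that deciding whether $h(T)=2$ is coNP-hard for unions of polyhedra. Unless P = NP, no characterization of the deterministic case can therefore be checked in polynomial time.

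**Organization.** Section 2 illustrates the trichotomy, and Section 3 gives the definitions. Section 4 states the product theorems, and Section 5 treats single factors. The proofs are in Section 6, and Section 7 concludes.

**Further Literature.** Crowell and Tran observed that shortening the cycles in Rochet's theorem is an intersection problem for tropical sectors [CT16, Section 5.2]. Sufficient conditions for weak monotonicity to imply IC appear in [BCL+06, AK14, CM15, BMN17, KK24]. The closest work is that of Kushnir and Lokutsievskiy [KL21], who combine connectivity assumptions with a local-to-global condition. Our product theorems assume neither simple connectivity nor connected demand regions.

Two ideas come from smooth optimal transport. First, Figalli, Kim and McCann [FKM11] showed that convexity of the set of indirect utilities is equivalent to non-negative cross-curvature, a condition that behaves well under products [KM12]. Convexity of $H(T)$ is a finite-outcome analogue. Second, disconnected demand regions are a known source of irregularity [Loe09] and of failures of local incentive constraints [KK24]. Our counterexamples start from such regions.

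**Notation.** We write $[m]=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)$. Inequalities, maxima and minima of vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

## 2. An Informal Overview and Example

Up to closure, $H(T)$ consists of the price vectors at which every outcome is optimal for some type. All three cases of the trichotomy occur with three outcomes.

**Example 2.1 (Three shapes).** For single-peaked types, every outcome can be a favourite by an arbitrary margin. So $H(T)=\mathbb R^3$, which is a polytrope.

Next let $T=\{(-r,0,f(r)):0\le r\le1\}$, with $f$ continuous and strictly increasing. With $p_2=0$, the middle outcome is demanded when $p_1\ge -r$ and $p_3\ge f(r)$ for some $r$. The hull is never a polytrope, and it is convex exactly when $f$ is.

For single-dipped types, outcome 2 is never the favourite. It can only be demanded when $p_2\le\max\{p_1,p_3\}$, and the hull is not convex.

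**Example 2.2 (A failure under products).** Weak monotonicity suffices for strict single-dipped types, by Theorem 5.1. Normalize them by $t_2=0$, so that $\max\{t_1,t_3\}>0$. Add a good traded in integer quantities $y\in\{-3,\dots,3\}$, with unit value $r\in[-3,3]$. The outcome $(a,y)$ is worth $t_a+ry$. Put
$$\psi=\max\{t_1+2r,\ t_3-2r\}+|r|\ \ge\ -|r|.$$
For $r<0$ this is the value of the better of the *left* outcomes $(1,1)$ and $(3,-3)$. For $r\ge0$ it is the value of the better of the *right* outcomes $(1,3)$ and $(3,-1)$. Assign that outcome, with one exception: assign $x=(2,0)$ if $r<0$ and $\psi<-2$, or if $r\ge0$ and $\psi<-1$.

This rule is weakly monotone. Any type not receiving $x$ gets her best outcome among the other four. A right outcome is worth at least $-1$ to its recipients and less than $-1$ to recipients of $x$. A left outcome is worth at least $-2$ to its recipients and less than $-2$ to recipients of $x$. For the last claim, a recipient of $x$ with $r\ge0$ has $r>1$ and values left outcomes at no more than $\psi-2r$.

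The rule is not IC. The other four outcomes must have a common price, say $0$. Then $x$ must cost $2$ on the left and $1$ on the right.

As $r$ varies, the effective prices in the first issue leave the hull and re-enter it. The recipients of $x$ thus form two separate groups. Placing many intermediate quantities between the groups hides the price discrepancy from all short cycles. The harder half of our theorems says that a hull of the right shape excludes every other kind of failure as well.

## 3. Cycles and Tropical Hulls: an overview

### 3.1. Incentive compatibility and the Helly number

A *type space* is a non-empty set $T\subset\mathbb R^m$. It need not be closed or bounded. A relation $\Gamma\subset T\times[m]$ is *total* if every type occurs in it. It is *$N$-monotone* if
$$\sum_{i=1}^k\big(t^i_{a_i}-t^i_{a_{i+1}}\big)\ge0\qquad(a_{k+1}=a_1)$$
for all $k\le N$ and all $(t^1,a_1),\dots,(t^k,a_k)\in\Gamma$. A *utility* for $\Gamma$ is a function $u:T\to\mathbb R$ with
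$$u(t')\ge u(t)+t'_a-t_a\qquad\text{for all }(t,a)\in\Gamma,\ t'\in T.$$

These terms apply to an outcome function $g:T\to[m]$ through its graph. We call $g$ *weakly monotone* if it is $2$-monotone, and *IC* if it has a utility $u$. In the latter case $p_{g(t)}=t_{g(t)}-u(t)$ depends only on the outcome, and
$$u(t)=\max_{a\in g(T)}(t_a-p_a).\tag{1}$$
We say that the prices $p$ *support* $g$. Formula (1) extends $u$ to a $1$-Lipschitz function on $\mathbb R^m$. A type space is *revenue equivalent* (RE) if the utility of every IC outcome function on it is unique up to a constant.

The *allocation matrix* of $g$ is
$$L_{ab}=\inf_{t\in g^{-1}(a)}(t_a-t_b),\qquad a,b\in g(T).$$
The function $g$ is $N$-monotone if and only if $L$ has no negative cycle of length at most $N$. If $g$ is weakly monotone, all entries of $L$ are finite. Prices $p$ support $g$ if and only if $p_a-p_b\le L_{ab}$ for all $a,b$.

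The *Helly number* $h(T)$ is the least $N\ge2$ such that every $N$-monotone outcome function on $T$ is IC. The name refers to the intersection problem of [CT16]: $g$ is $N$-monotone when any $N$ of the sectors $\{p:p_a-p_b\le L_{ab}\ \forall b\}$ meet, and IC when all of them do. We use two known results.

- $h(T)\le\max\{2,m\}$ for every $T$ [Roc87].
- $h(T)=2$ for convex $T$ [SY05].

A *single-crossing curve* is a type space $\{s(r):0\le r\le1\}$, with $s$ continuous, in which every difference $s_c-s_d$ is strictly monotone or constant in $r$. Line segments are examples. Such curves have Helly number $2$ by the usual one-dimensional argument. A weakly monotone rule is monotone in $r$, and it is supported by the prices that make each switching type indifferent.

**Lemma 3.1.** *Suppose $T$ has connected closure and $\Gamma\subset T\times[m]$ is total.*

*(a) Any two utilities for $\Gamma$ differ by a constant.*

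*(b) If $\Gamma$ is $N$-monotone with $N\ge h(T)$, then $\Gamma$ has a utility.*

Part (a) is a standard form of revenue equivalence; see [CO07].

The *product* of $T\subset\mathbb R^m$ and $S\subset\mathbb R^n$ is the type space on the outcome set $[m]\times[n]$ given by
$$T\otimes S=\{t\otimes s:t\in T,\ s\in S\},\qquad (t\otimes s)_{cd}=t_c+s_d.$$
An outcome function may have any subset of $[m]\times[n]$ as its range, so feasibility constraints linking the issues are allowed. If $T$ and $S$ have connected closures, so does $T\otimes S$.

### 3.2. The tropical hull

The max-plus convex hull of $T$ consists of the finite maxima $\max_i(t^i+\lambda_i\mathbf 1)$ with $t^i\in T$ and $\lambda_i\in\mathbb R$ [DS04]. Let $H(T)$ be its closure. The word *convex* always refers to ordinary convexity. Extending the terminology of [JK10] to unbounded sets, a *polytrope* is a set
$$\{p:\ p_b-p_a\ge c_{ab}\text{ for all }a,b\},\qquad c_{ab}\in[-\infty,\infty).$$

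For $a\in[m]$, let $P_a(T)$ be the closure of
$$\{p\in\mathbb R^m:\ p_a=0,\ \ p\ge t-t_a\mathbf 1\text{ for some }t\in T\}.$$
Up to closure, these are the normalized prices at which some type demands $a$.

**Lemma 3.2.** *A vector $p$ lies in $H(T)$ if and only if $p-p_a\mathbf 1\in P_a(T)$ for all $a$. Moreover:*

*(a) $H(T)$ is convex if and only if every $P_a(T)$ is convex.*

*(b) $H(T)$ is a polytrope if and only if every $P_a(T)$ is closed under coordinatewise minima.*

*(c) If $T$ is convex, so is $H(T)$. If $H(T)$ and $H(S)$ are convex, so is $H(T\otimes S)$.*

## 4. Main results

### 4.1. The product theorems

In both theorems, the second factor $S$ may have any finite number of outcomes.

**Theorem 4.1.** *For a type space $T$ with connected closure, the following are equivalent.*

1. *$H(T)$ is a polytrope.*
2. *$h(T\otimes S)=\max\{h(T),h(S)\}$ for every type space $S$ with connected closure.*
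3. *$h(T\otimes S)$ is bounded as $S$ ranges over single-crossing curves.*

**Theorem 4.2.** *For a type space $T$ with connected closure, the following are equivalent.*

1. *$H(T)$ is convex.*
2. *$h(T\otimes S)=\max\{h(T),h(S)\}$ for every type space $S$ with connected closure and convex $H(S)$.*
3. *$h(T\otimes S)$ is bounded as $S$ ranges over line segments.*

The proofs also give a rate. If (1) fails in either theorem, there is a constant $C=C(T)$ such that, for each $N\ge2$, some $S$ as in (3) has at most $CN$ outcomes and $h(T\otimes S)>N$. Rochet's bound is then attained up to a factor depending only on $T$.

**Remark 4.3.** Connectedness cannot simply be omitted. Let $T=S=\{(0,1),(0,-1)\}$. Both have Helly number $2$, and their hull is a polytrope. In the product, the type $(\xi,\zeta)\in\{\pm1\}^2$ values $(c,d)\in\{0,1\}^2$ at $c\xi+d\zeta$. The rule $(\xi,\zeta)\mapsto\big(\frac{1-\zeta}2,\frac{1+\xi}2\big)$ has all $2$-cycles equal to zero, and it has a negative $3$-cycle.

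### 4.2. Several factors and sums

**Corollary 4.4.** *Let $T_1,\dots,T_k$ have connected closures. Suppose that all the hulls $H(T_i)$ are convex, or that all but at most one are polytropes. Then*
$$h(T_1\otimes\dots\otimes T_k)=\max_i h(T_i).$$
*If the $T_i$ have the same outcome set, their Minkowski sum satisfies $h(T_1+\dots+T_k)\le\max_ih(T_i)$.*

These results apply to dominant strategies with several agents, by fixing the reports of all agents but one.

## 5. The Helly Number of a Single Factor

### 5.1. Ordinal type spaces

For a linear order $\sigma$ on $[m]$, let $T_\sigma=\{t:t_a>t_b\text{ whenever }a\succ_\sigma b\}$. For a non-empty set $D$ of linear orders, put $T(D)=\bigcup_{\sigma\in D}T_\sigma$. Its closure is a union of convex cones through $0$, so it is connected.

**Theorem 5.1.** *For every non-empty set $D$ of linear orders, $h(T(D))=2$.*

The single-peaked case is due to Mishra, Pramanik and Roy [MPR14]. Strictness matters, since weak monotonicity can be insufficient when the rankings contain ties [MR13].

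**Proposition 5.2.** *Suppose that for each outcome $a$, some order in $D$ places above $a$ only outcomes that every order in $D$ places above $a$. Then $H(T(D))$ is a polytrope. Otherwise it is not convex.*

The condition holds if every outcome is ranked first by some order in $D$.

**Corollary 5.3.** *Weak monotonicity implies IC on every finite product whose factors are convex type spaces, ordinal type spaces satisfying the condition of Proposition 5.2, or gross substitutes domains. The same holds for finite Minkowski sums of such type spaces on a common outcome set.*

For the last kind of factor we use the theorem of [KL21] that a weakly monotone outcome function on the domain of all gross substitutes valuations is cyclically monotone.

### 5.2. Revenue equivalence and hardness

The problem of recognizing RE type spaces, studied in [CO07] and [CT16, Section 4.3], is a special case of deciding whether $h=2$. Given $K\subset\mathbb R^n$, add an outcome $0$ and put
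$$O=\{t\in\mathbb R^{1+n}:t_0<t_b\text{ for all }b\in[n]\},\qquad K^\sharp=(\mathbb R\times K)\cup O.$$

**Proposition 5.4.** *For every type space $K$, the set $K^\sharp$ is connected and $H(K^\sharp)=\mathbb R^{1+n}$. Moreover, $h(K^\sharp)=2$ if and only if $K$ is RE.*

**Theorem 5.5.** *Let a type space be given as a finite union of open polyhedra, each described by inequalities $t_a-t_b>0$ or $t_a-t_b>1$, with $m$ part of the input. Deciding whether it is RE is coNP-hard. Deciding whether its Helly number is $2$ is coNP-hard, even for connected type spaces whose hull is $\mathbb R^m$.*

## 6. Proofs

### 6.1. Proofs of results in Section 3

*Proof of Lemma 3.1.* Choose an outcome function $g$ whose graph lies in $\Gamma$. Suppose $g'$ differs from $g$ at no more than one type, and $u,u'$ are utilities for $g,g'$. Then $u-u'$ takes finitely many values on $T$. By (1) it extends continuously to the connected closure of $T$, so it is constant. Taking $g'=g$ proves (a).

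In (b), $g$ has a utility $u$. Given $(t,a)\in\Gamma$, change $g$ to take the value $a$ at $t$. The new function is $N$-monotone, so it has a utility, and that utility differs from $u$ by a constant. Hence $u$ satisfies the inequalities belonging to $(t,a)$. ∎

*Proof of Lemma 3.2.* Write $H=H(T)$ and $P_a=P_a(T)$. If $p=\max_i(t^i+\lambda_i\mathbf 1)$ and the index $i$ attains the maximum in coordinate $a$, then $p-p_a\mathbf 1\ge t^i-t^i_a\mathbf 1$. Taking closures gives one direction of the first claim. Conversely, suppose $p-p_a\mathbf 1\in P_a$ for all $a$. For $\varepsilon>0$ choose $t^a\in T$ with $t^a-t^a_a\mathbf 1\le p-p_a\mathbf 1+\varepsilon\mathbf 1$. Then $\max_a\big(t^a+(p_a-t^a_a)\mathbf 1\big)$ is within $\varepsilon$ of $p$, so $p\in H$.

It follows that $P_a$ is the closure of
$$\{p\in H:p_a=0\}+\{w\ge0:w_a=0\}.$$
These two descriptions give (a).

A polytrope is closed under minima. So if $H$ is a polytrope, the second description shows that each $P_a$ is closed under minima. Conversely, suppose $P_a$ is closed under minima. It is also closed, and closed under raising coordinates other than $a$. Hence it equals $\{p:p_a=0,\ p_b\ge c_{ab}\ \forall b\}$, where $c_{ab}=\inf_{t\in T}(t_b-t_a)$. The first claim now gives (b).

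If $T$ is convex, so is each $P_a$. Finally, $P_{(a,b)}(T\otimes S)$ is the closure of the set of $p$ with $p_{ab}=0$ and $p\ge\alpha\otimes\beta$ for some $\alpha\in P_a(T)$ and $\beta\in P_b(S)$. This set is convex when $P_a(T)$ and $P_b(S)$ are. So (c) follows from (a). ∎

### 6.2. Proofs of results in Section 4

**Proposition 6.1.** *Let $T$ and $S$ have connected closures. Suppose that $H(T)$ is a polytrope, or that $H(T)$ and $H(S)$ are both convex. Then $h(T\otimes S)\le\max\{h(T),h(S)\}$.*

*Proof.* Let $N=\max\{h(T),h(S)\}$. Let $g$ be $N$-monotone on $T\otimes S$, with range $A$ and allocation matrix $L$. Regard $g$ as a function of pairs $\theta=(t,s)$. For $z=(c,d)$ write $v_z(\theta)=t_c+s_d$, and put $V(\theta)=v_{g(\theta)}(\theta)$.

**Step 1: a candidate utility.** We construct $u:T\times S\to\mathbb R$ such that $u-V$ takes finitely many values and, whenever $g(t,s)=(c,d)$,
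$$u(t',s)\ge u(t,s)+t'_c-t_c,\qquad u(t,s')\ge u(t,s)+s'_d-s_d\tag{2}$$
for all $t'\in T$ and $s'\in S$.

Fix $s$. In a cycle of types $(t^i,s)$, the terms involving $s$ cancel. So the first component of $g(\cdot,s)$ is $N$-monotone on $T$, and it has a utility $w_s$. Likewise, the second component of $g(t,\cdot)$ has a utility $w^t$ on $S$.

The number $V(t,s)-w_s(t)$ depends only on $s$ and $z=g(t,s)$. Call it $\pi_s(z)$. The closures of the non-empty sets $\{t:g(t,s)=z\}$ cover the closure of $T$, so their intersection graph is connected. If the closures belonging to $z$ and $z'$ meet at $t$, then
$$\pi_s(z)-\pi_s(z')=v_z(t,s)-v_{z'}(t,s)=L_{zz'}.$$
The last equality holds because the middle term is at least $L_{zz'}$ and at most $-L_{z'z}\le L_{zz'}$.

Let $F$ be the finite set of sums of at most $|A|$ terms $\pm L_{zz'}$. We have shown that the increment $w_s(t')-w_s(t)$ differs from $V(t',s)-V(t,s)$ by an element of $F$. The same holds for the increments of $w^t$.

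Add the four increments around a rectangle with corners $(t,s)$, $(t',s)$, $(t',s')$, $(t,s')$, and call the sum $\Delta$. The $V$-terms cancel, so $\Delta$ lies in the finite set $F+F+F+F$. Utilities are $1$-Lipschitz, so $|\Delta|\le2\|t-t'\|+2\|s-s'\|$. Hence there is $\rho>0$ such that $\Delta=0$ whenever both sides are shorter than $\rho$.

In a set with connected closure, any two points are joined by a finite chain with steps shorter than $\rho$. Such chains in $T$ and $S$ express any $\Delta$ as a sum over small rectangles. Thus $\Delta=0$ for every rectangle.

Fix $\bar t\in T$ and put $u(t,s)=w_s(t)-w_s(\bar t)+w^{\bar t}(s)$. Since $\Delta=0$, the functions $u(\cdot,s)-w_s$ and $u(t,\cdot)-w^t$ are constant. This gives (2). Any two pairs are joined by two sides of a rectangle, so $u-V$ takes finitely many values.

It remains to prove the incentive constraints for deviations in both issues. Fix $\theta^0=(t^0,s^0)$ and $\theta^1=(t^1,s^1)$. Let $x=(a,b)=g(\theta^0)$ and $\Phi=u-v_x$. We must show
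$$\Phi(\theta^1)\ge\Phi(\theta^0).\tag{3}$$

**Step 2: compactification.** Put
$$\alpha(t)=t-t_a\mathbf 1,\qquad\beta(s)=s-s_b\mathbf 1,\qquad q(\theta)=(\alpha(t),\beta(s)),$$
and write $q^i=(\alpha^i,\beta^i)=q(\theta^i)$ for $i=0,1$. For $z=(c,d)$ let $\gamma_z(\alpha,\beta)=\alpha_c+\beta_d$, so that $\gamma_z\circ q=v_z-v_x$. Weak monotonicity gives
$$\gamma_z(q(\theta))\ge\gamma_z(q^0)\qquad\text{whenever }g(\theta)=z.\tag{4}$$

Choose $M>1+\max\{\|q^0\|,\|q^1\|\}$. Let $T'$ and $S'$ consist of the types for which all coordinates of $\alpha(t)$, respectively $\beta(s)$, are less than $M$. Let $Q_1$ and $Q_2$ be the closures of $\alpha(T')$ and $\beta(S')$, with coordinates in $[-\infty,M]$. Then $Q=Q_1\times Q_2$ is compact and metrizable.

If $\theta\in T'\times S'$ and $g(\theta)=(c,d)$, then (4) gives $\alpha_c(t),\beta_d(s)\ge-3M$. Since $\Phi(\theta)=(u-V)(\theta)+\gamma_{g(\theta)}(q(\theta))$, the function $\Phi$ is bounded on $T'\times S'$.

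Take $(t,s)$ and $(t',s')$ in $T'\times S'$. Let $c$ be the first component of $g(t',s')$, and let $d$ be the second component of $g(t,s')$. By (2),
$$\Phi(t',s')-\Phi(t,s)\le\big(\alpha_c(t')-\alpha_c(t)\big)+\big(\beta_d(s')-\beta_d(s)\big),\tag{5}$$
where $\alpha_c(t'),\beta_d(s')\ge-3M$.

Now take sequences in $T'\times S'$ with $q(\theta_k)\to q$ and $q(\theta'_k)\to q'$, where $q'\le q$. Along any subsequence on which the indices $c,d$ in (5) are constant, the corresponding coordinates of $q'$ are finite. So are those of $q$, and the right side of (5) has a non-positive limit. Hence
$$\limsup_k\big(\Phi(\theta'_k)-\Phi(\theta_k)\big)\le0.$$
The case $q'=q$, together with boundedness, shows that $\lim\Phi(\theta_k)$ exists and depends only on $q$. This defines a continuous function on $Q$, still denoted $\Phi$. The general case shows that it is non-decreasing.

**Step 3: a limiting slice.** We claim that
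$$\alpha^*\in Q_1,\ \ \alpha^*\le\alpha^0\quad\Longrightarrow\quad\Phi(\alpha^*,\beta)\ge\Phi(q^0)\ \text{ for all }\beta\in Q_2.\tag{6}$$

Choose $t^k\in T'$, $k\ge2$, with $\alpha(t^k)\to\alpha^*$. The functions $s\mapsto u(t^k,s)-t^k_a$ are $1$-Lipschitz on $S$ and uniformly bounded at $s^0$. After passing to a subsequence, they converge pointwise on $S$ to a function $w$. For $s\in S'$ we have $w(s)-s_b=\Phi(\alpha^*,\beta(s))$.

For each $s\in S$, choose $z(s)=(c(s),d(s))$ equal to $g(t^k,s)$ for infinitely many $k$. By (2), $w$ is a utility for $s\mapsto d(s)$. Passing to the limit in the definition of $L$ gives, for $z=z(s)$,
$$\gamma_z(\alpha^*,\beta(s))\ge\gamma_{z'}(\alpha^*,\beta(s))+L_{zz'}\qquad\text{for all }z'\in A.\tag{7}$$
Taking $z'=x$ shows that $\alpha^*_{c(s)}$ is finite. Inequality (7) also holds for $s=s^0$ and $z=x$. Indeed, it holds there with $\alpha^0$ in place of $\alpha^*$, and we have $\alpha^*\le\alpha^0$ and $\alpha^*_a=0$.

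Consider the total relation
$$\Gamma=\{(s,d(s)):s\in S\}\cup\{(s^0,b)\}.$$
Add (7) around a cycle of at most $N$ of its elements. The coordinates of $\alpha^*$ that occur are finite and cancel. The entries of $L$ have non-negative sum. So $\Gamma$ is $N$-monotone.

By Lemma 3.1(b), $\Gamma$ has a utility. By Lemma 3.1(a), applied to $s\mapsto d(s)$, that utility differs from $w$ by a constant. The pair $(s^0,b)$ therefore gives $w(s)-s_b\ge w(s^0)-s^0_b$ for all $s$. By continuity, $\Phi(\alpha^*,\beta)\ge\Phi(\alpha^*,\beta^0)$ for all $\beta\in Q_2$. Finally, (2) at $\theta^0$ gives $\Phi(t^k,s^0)\ge\Phi(\theta^0)$, so $\Phi(\alpha^*,\beta^0)\ge\Phi(q^0)$. This proves (6).

**Step 4: the polytrope case.** By Lemma 3.2(b), $\min\{\alpha^0,\alpha^1\}\in P_a(T)$. So for each $k\geq 1$ some $t\in T$ has $\alpha(t)\le\min\{\alpha^0,\alpha^1\}+\mathbf 1/k$. These types lie in $T'$. A limit point gives $\alpha^*\in Q_1$ with $\alpha^*\le\min\{\alpha^0,\alpha^1\}$. By monotonicity and (6),
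$$\Phi(q^1)\ge\Phi(\alpha^*,\beta^1)\ge\Phi(q^0).$$
This is (3).

**Step 5: the convex case.** First we show that for every $q\in Q$ and $0<\delta<1$ there is $q^\delta\in Q$ with
$$q^\delta\le(1-\delta)q+\delta q^0.\tag{8}$$
Take $\theta_k\in T'\times S'$ with $q(\theta_k)\to q$. Since $P_a(T)$ and $P_b(S)$ are convex, there are $\theta'_k\in T\times S$ with
$$q(\theta'_k)\le(1-\delta)q(\theta_k)+\delta q^0+\mathbf 1/k.$$
They lie in $T'\times S'$ once $k>1/\delta$. Any limit point of $q(\theta'_k)$ satisfies (8).

Let $D(q)=\max_j(q_j-q^0_j)$, the maximum being over all coordinates. The coordinate $\alpha_a$ contributes $0$, so $D$ is non-negative and continuous on $Q$. Among the minimizers of $\Phi$ on $Q$, choose one that minimizes $D$. Among the points of $Q$ below it, choose a point $q$ that minimizes $\sum_je^{q_j}$. Then $q$ is a minimal element of $Q$. Since $\Phi$ and $D$ are non-decreasing, $q$ still minimizes $\Phi$, and it minimizes $D$ among the minimizers of $\Phi$.

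Suppose $D(q)>0$. By (8), every limit point of $q^\delta$ as $\delta\to0$ lies below $q$. By minimality, $q^\delta\to q$.

Partition $T'\times S'$ according to the pair $(z,\kappa)=\big(g(\theta),(u-V)(\theta)\big)$. There are finitely many parts, and the closures of their images cover $Q$. On the closure belonging to $(z,\kappa)$ we have $\Phi=\gamma_z+\kappa$, and also $\gamma_z\ge\gamma_z(q^0)$ by (4). For small $\delta$, any of these closed sets that contains $q^\delta$ also contains $q$. For such a set,
$$\Phi(q^\delta)=\gamma_z(q^\delta)+\kappa\le(1-\delta)\gamma_z(q)+\delta\gamma_z(q^0)+\kappa\le\gamma_z(q)+\kappa=\Phi(q).$$
So $q^\delta$ minimizes $\Phi$. But $D(q^\delta)\le(1-\delta)D(q)<D(q)$, a contradiction.

Hence $q\le q^0$. By (6), $\min_Q\Phi=\Phi(q)\ge\Phi(q^0)$, which gives (3). ∎

For the converse directions, assume $m\ge2$ and fix an outcome $a$. For $p$ with $p_a=0$, put
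$$e(p)=\inf_{t\in T}\ \max_{b\ne a}\,(t_b-t_a-p_b).$$
Then $P_a(T)=\{e\le0\}$. The function $e$ is either identically $-\infty$ or finite and $1$-Lipschitz.

**Proposition 6.2.** *Let $T$ have connected closure. Let $p:[0,1]\to\{p_a=0\}$ be a continuous path with $e(p(0))<0$, $e(p(1))<0$, and $e(p(r^*))>0$ for some $r^*$. There are $\kappa,\rho>0$ with the following property. Given $N\ge2$ and $0<\varepsilon\le\kappa$, put $J=\lceil N/\rho\rceil$ and*
$$\ell_j(r)=\frac\varepsilon J\Big(jr-\frac{j(j+1)}{2J}\Big),\qquad 0\le j<J.$$
*Let $S$ be the curve with coordinates $s_0(r)=0$ and $s_{bj}(r)=\ell_j(r)-p_b(r)$, for $b\ne a$ and $0\le j<J$. Then $h(T\otimes S)>N$.*

*Proof.* Choose $\kappa,\rho>0$ so that $e(p(0)),e(p(1))<-\kappa$, and so that $e(p(r))\ge\kappa$ on the band $|r-r^*|\le\rho$, which lies in $(0,1)$. Put $\lambda=\max_j\ell_j$ and $\eta=\varepsilon/J^2$.

We have $\ell_j-\ell_{j-1}=\frac\varepsilon J(r-\frac jJ)$. Thus $\ell_j=\lambda$ exactly on $[\frac jJ,\frac{j+1}J]$, we have $0\le\lambda\le\varepsilon$, and
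$$\ell_j(r)=\lambda(r),\ \ |r'-r|\ge2/J\quad\Longrightarrow\quad\lambda(r')-\ell_j(r')\ge\eta.\tag{9}$$

Types of the product correspond bijectively to pairs $\theta=(t,r)$. Write $v_z(\theta)$ for the value of outcome $z$, and define
$$\psi(\theta)=\max_{b\ne a,\ j}\big(t_b+s_{bj}(r)\big)-t_a,\qquad \chi(r)=\begin{cases}0,&r\le r^*,\\ \eta,&r>r^*.\end{cases}$$
Let $g(\theta)=x:=(a,0)$ if $\psi(\theta)<\chi(r)$. Otherwise let $g(\theta)$ be an outcome $(b,bj)$ attaining $\psi(\theta)$. Put $u=t_a+\max\{\psi,\chi\}$. On the band we have $\psi\ge\kappa\ge\eta$. So $x$ is not assigned there, and $u$ is continuous on the closure of $T\times[0,1]$.

*The function $g$ is not IC.* The difference between a utility for $g$ and $u$ would take finitely many values, and so would be constant. Then $u-v_x$ would be constant on $g^{-1}(x)$. But $x$ is assigned to some type with $r=0$, where $u-v_x=0$, and to some type with $r=1$, where $u-v_x=\eta$.

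*The function $g$ is $N$-monotone.* Define the slack of a step from $\theta$ to $\theta'=(t',r')$ by
$$\sigma(\theta,\theta')=u(\theta')-u(\theta)-v_{g(\theta)}(\theta')+v_{g(\theta)}(\theta).$$
The $u$-terms cancel around a cycle. So it suffices to show that every cycle of at most $N$ types has non-negative total slack. There are three kinds of step.

- If $g(\theta)=(b,bj)$, then $\sigma\ge\lambda(r')-\ell_j(r')\ge0$. By (9), $\sigma\ge\eta$ if $|r'-r|\ge2/J$.
- If $g(\theta)=x$ and $r<r^*-\rho$, then $\sigma=\max\{\psi(\theta'),\chi(r')\}\ge0$. Moreover $\sigma\ge\eta$ if $r'\ge r^*-\rho$.
- If $g(\theta)=x$ and $r>r^*+\rho$, call $\theta$ *discounted*. Then $\sigma=\max\{\psi(\theta'),\chi(r')\}-\eta\ge-\eta$, and $\sigma<0$ only if $r'<r^*-\rho$.

So a negative step starts at a discounted type and ends to the left of the band. Follow the cycle from its endpoint to the next discounted type, which lies to the right of the band. The stretches obtained from different negative steps share no step. It is therefore enough to find a step of slack at least $\eta$ in each stretch.

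Consider the last type of the stretch that lies to the left of the band. If it receives $x$, its step has slack at least $\eta$. Otherwise no type from there on receives $x$, except the final one. The band has width $2\rho$ and is then crossed in fewer than $N$ steps of the first kind. One of them changes $r$ by at least $2\rho/N\ge2/J$, so its slack is at least $\eta$. ∎

*Proof of Theorems 4.1 and 4.2.* First, $h(T)\le h(T\otimes S)$ whenever both closures are connected. Indeed, let $g$ be $h(T\otimes S)$-monotone on $T$. By Lemma 3.1, the relation $\{(t\otimes s,(g(t),1))\}$ has a utility. Fixing $s$ gives a utility for $g$. The same argument applies to $S$. With Proposition 6.1, this proves (1)⇒(2) in both theorems.

Single-crossing curves have Helly number $2$, and the hull of a segment is convex. This gives (2)⇒(3).

For (3)⇒(1) in Theorem 4.2, suppose $H(T)$ is not convex. By Lemma 3.2, some $P_a(T)$ contains points $p^0,p^1$ but not the whole segment between them. Raise their coordinates $b\ne a$ slightly, so that $e(p^0),e(p^1)<0$ while $e>0$ somewhere on the segment. Apply Proposition 6.2 to the affine path from $p^0$ to $p^1$. The resulting $S$ is a line segment.

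For (3)⇒(1) in Theorem 4.1, suppose $H(T)$ is not a polytrope. In the same way we obtain $a$ and $p^0,p^1$ with
$$e(p^0),\,e(p^1)<0<e(\min\{p^0,p^1\}).$$
Write $y=p^1-p^0=y^+-y^-$ in positive and negative parts. Let the path run from $p^0$ to $p^1$, be affine on each half of $[0,1]$, and satisfy
$$p(\tfrac12)=p^0+\tau y^+-(1-\tau)y^-.$$
For small $\tau>0$ this point is close to $\min\{p^0,p^1\}$, so $e(p(\frac12))>0$.

On each half, the slope of $p_b$ is a strictly increasing function of $y_b$ that vanishes at $y_b=0$. The slopes of the $\ell_j$ lie in $[0,\varepsilon)$. Label the coordinate $s_{bj}$ by $y_b$, and label $s_0$ by $0$. Two coordinates with the same label have an affine difference. For small $\varepsilon$, the difference of two coordinates with different labels has slopes of the same strict sign on both halves. So the curve $S$ of Proposition 6.2 is single-crossing.

In both cases $S$ has $1+(m-1)\lceil N/\rho\rceil$ outcomes, and $\rho$ does not depend on $N$. This gives the stated rate. ∎

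*Proof of Corollary 4.4.* If all hulls are convex, apply Theorem 4.2 inductively, using Lemma 3.2(c). Otherwise start from the exceptional factor and add the others one at a time by Theorem 4.1.

Now let $g$ be $N$-monotone on the Minkowski sum, where $N=\max_ih(T_i)$. Relate $t^1\otimes\dots\otimes t^k$ to $(a,\dots,a)$, where $a=g(t^1+\dots+t^k)$. This relation is total and $N$-monotone, so it has a utility by Lemma 3.1. The resulting prices of the outcomes $(a,\dots,a)$ support $g$. ∎

### 6.3. Proofs of results in Section 5

*Proof of Theorem 5.1.* Let $g$ be weakly monotone, and put $A_\sigma=g(T_\sigma)$. Each $T_\sigma$ is convex, so the restriction of $g$ to it has a utility
$$u_\sigma(t)=\max_{a\in A_\sigma}(t_a-p^\sigma_a).$$
Normalize so that $\min_{a\in A_\sigma}p^\sigma_a=0$. Within $A_\sigma$, higher-ranked outcomes have strictly higher prices, since each outcome is chosen by some type.

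We first note that if $a\in A_\sigma$ attains $u_\sigma(t)$ at a point $t$ in the closure of $T_\sigma$, then $t$ lies in the closure of $g^{-1}(a)$. To see this, take a type in $T_\sigma$ that receives $a$ and raise its $a$-coordinate slightly. This gives $\tilde t\in T_\sigma$ at which $a$ is the unique maximizer. The half-open segment $(t,\tilde t\,]$ lies in $T_\sigma$, and $a$ is the unique maximizer along it.

Let $\sigma,\tau\in D$, $b\in A_\tau$ and $t\in T_\sigma$. We claim that
$$u_\sigma(t)\ge t_b-p^\tau_b.\tag{10}$$
Suppose not, and put $\pi=t_b-u_\sigma(t)>p^\tau_b\ge0$.

Let $s'$ equal $p^\tau_b$ on the outcomes $c\succeq_\tau b$, and $0$ elsewhere. It lies in the closure of $T_\tau$, and $b$ attains $u_\tau(s')=0$.

Let $t'$ equal $\pi$ on the outcomes $c\succeq_\sigma b$, and $0$ elsewhere. It lies in the closure of $T_\sigma$. Each $c\in A_\sigma$ with $c\succeq_\sigma b$ has $p^\sigma_c\ge t_c-u_\sigma(t)\ge\pi$. So the outcome $z\in A_\sigma$ of price zero is ranked below $b$, and it attains $u_\sigma(t')=0$.

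Thus $s'$ is a limit of types receiving $b$, and $t'$ is a limit of types receiving $z$. Weak monotonicity gives
$$p^\tau_b\ge s'_b-s'_z\ge t'_b-t'_z=\pi,$$
a contradiction. By (10), the function equal to $u_\sigma$ on each $T_\sigma$ is a utility for $g$. ∎

*Proof of Proposition 5.2.* We have
$$P_a(T(D))=\bigcup_{\sigma\in D}\{p:\ p_a=0,\ p_b\ge0\text{ for all }b\succ_\sigma a\}.$$
If the condition holds at $a$, one set in this union contains the others, so the union is closed under minima.

Suppose it fails at $a$. Let $p^\sigma$ equal $0$ on the outcomes $b\succeq_\sigma a$, and $-1$ elsewhere. Each $p^\sigma$ lies in the union. Their average is negative at every outcome that some order places below $a$, so it does not lie in the union. Now apply Lemma 3.2. ∎

*Proof of Corollary 5.3.* By Corollary 4.4, it suffices that each factor has Helly number $2$, connected closure and convex $H$. For convex factors this follows from [SY05] and Lemma 3.2(c). For ordinal factors it follows from Theorem 5.1 and Proposition 5.2.

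A gross substitutes domain is a cone, so it is connected, and it has Helly number $2$ by [KL21]. If valuations are required to be monotone in the bundle, every vector in the hull is monotone. Conversely, at monotone prices each bundle is demanded by an additive valuation that is large on its items and zero on the rest. So the hull is the polytrope of monotone price vectors. If monotonicity is not required, additive valuations of both signs show that the hull is the whole space. ∎

*Proof of Proposition 5.4.* Every line $\mathbb R\times\{k\}$ meets the convex set $O$, so $K^\sharp$ is connected. Every outcome can be a favourite by an arbitrary margin, so the hull is the whole space.

Suppose $K$ is RE, and let $g$ be weakly monotone on $K^\sharp$, with range $A$. We may assume $B=A\setminus\{0\}\ne\emptyset$. Since $L$ is finite, each $b\in B$ is assigned on $O$ when $t_b$ is large enough. By [SY05], there are prices $p$ on $g(O)$ that support $g$ on $O$.

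If $0\in g(O)$, then $p_0<p_b$ for all $b\in B$. So $O$ contains a type with $t_a=p_a$ for all $a\in A$. Raising its $a$-coordinate slightly yields outcome $a$. Hence $L_{ab}\le p_a-p_b$ for all $a,b\in A$. Weak monotonicity forces equality, so $g$ is IC.

If $0\notin g(O)$, use types in $O$ with $t_b=p_b$ on $B$ and $t_0$ just below $\min_Bp$. As before, $L_{bb'}=p_b-p_{b'}$ for $b,b'\in B$. This finishes the case $0\notin A$. If $0\in A$, the same types give
$$L_{b0}\le p_b-\min_Bp\qquad(b\in B).\tag{11}$$

Assume now $0\in A\setminus g(O)$. For $k\in K$, weak monotonicity shows that $\{t_0:g(t_0,k)=0\}$ is an upper half-line. Call its endpoint $\vartheta(k)$. Choose $f(k)\in B$ that is assigned at points $(t_0,k)$ with $t_0$ approaching $\vartheta(k)$ from below. Then $U(k)=\max_{b\in B}(k_b-p_b)$ is a utility for $f$. Weak monotonicity between the outcomes $0$ and $f(k)$ gives
$$\vartheta(k')-k'_{f(k)}\ge\vartheta(k)-k_{f(k)}\qquad(k,k'\in K).$$
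So $\vartheta$ is also a utility for $f$. By RE, $\vartheta=U+p_0$ for a constant $p_0$. The prices $(p_0,p)$ then support $g$ on $\mathbb R\times K$.

For $b=f(k)$ we have $L_{0b}\le p_0-p_b$. With (11) and weak monotonicity, this gives $p_0\ge\min_Bp$. So every type in $O$ prefers the cheapest outcome of $B$ to outcome $0$, and $(p_0,p)$ supports $g$ everywhere.

Conversely, suppose $f:K\to[n]$ has range $B$ and supporting prices $p,p'$ whose difference is not constant. Add a constant so that $p'\le0$. On $\mathbb R\times K$, assign outcome $0$ if $t_0>k_{f(k)}-p'_{f(k)}$, and $f(k)$ otherwise. On the rest of $O$, assign a maximizer of $t_b-p_b$ over $B$.

Whenever an outcome of $B$ is assigned, it maximizes $t_b-p_b$ over $B$. Also, $t_0-t_b\ge-p'_b$ for recipients of $0$, and $t_0-t_b\le-p'_b$ for recipients of $b$. So the rule is weakly monotone.

On the connected set $O$, the rule has range $B$ and is supported by $p$. Any supporting prices therefore agree with $p$ on $B$, after adding a constant. The switch to outcome $0$ on the lines $\mathbb R\times\{k\}$ then forces $p_0=p_b-p'_b$ for every $b\in B$. This is impossible, so $h(K^\sharp)>2$. ∎

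*Proof of Theorem 5.5.* We use Set Splitting, which is NP-complete [GJ79, problem SP4]. Given a non-empty family $\mathcal F$ of non-empty subsets of a finite set $V$, it asks whether $V$ has a partition $V^+\sqcup V^-$ such that both parts meet every member of $\mathcal F$.

Take the outcome set $V\times\{+,-\}$. Let $\mathcal E$ consist of the following sets:

- $V\times\{+\}$ and $V\times\{-\}$;
- $\{v\}\times\{+,-\}$ for $v\in V$;
- $F\times\{+\}$ and $F\times\{-\}$ for $F\in\mathcal F$.

Put
$$K_E=\{k:\ k_b-k_{b'}>1\text{ for all }b\in E,\ b'\notin E\},\qquad K=\bigcup_{E\in\mathcal E}K_E.$$
We claim that $K$ fails to be RE exactly when a splitting exists.

Given a splitting, let $B=(V^+\times\{+\})\cup(V^-\times\{-\})$, and let $f(k)$ maximize $k_b$ over $B$. For each $E\in\mathcal E$, the set $B\cap E$ is non-empty and its elements have one sign. So $f$ is supported by zero prices. It is also supported by charging $\frac12$ for outcomes of sign $-$ and nothing for the others. Both signs occur in the range, so $K$ is not RE.

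Conversely, suppose an outcome function on $K$ has range $B$ and two supporting price vectors with non-constant difference $\delta$. Each $K_E$ is connected, so $\delta$ is constant on the outcomes assigned in $K_E$. These include all of $B\cap E$, and they include all of $B$ if $B\cap E=\emptyset$. Hence $B$ meets every $E\in\mathcal E$, and $\delta$ is constant on each $B\cap E$.

In particular, $\delta$ takes one value on the outcomes of sign $+$ and a different value on those of sign $-$. So $B$ contains exactly one of $(v,+)$ and $(v,-)$ for each $v$. This defines a partition of $V$. It is a splitting, because $B$ meets every $F\times\{+\}$ and every $F\times\{-\}$.

This proves the first assertion. The second follows by applying Proposition 5.4 to $K$, since $K^\sharp$ has the required form and polynomial size. ∎

## 7. Conclusion

For type spaces with connected closure, the tropical hull decides whether short cycle conditions survive the addition of another issue. Hulls that are polytropes allow every second factor with connected closure (Theorem 4.1). Convex hulls allow every such factor whose hull is convex (Theorem 4.2). Both conditions are necessary for these conclusions.

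The hull does not determine the Helly number of a single factor. We have found that number for all strict ordinal type spaces (Theorem 5.1). We do not characterize all type spaces with $h(T)=2$, and Theorem 5.5 limits how simple such a characterization can be.
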